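# On the metastability of Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation time of Metropolis-adjusted Hamiltonian Monte Carlo (HMC) for a multimodal target proportional to $e^{-U/\varepsilon}$, as $\varepsilon\to0$. With the exact Hamiltonian flow this time is at least $e^{(\Gamma+o(1))/\varepsilon}$, where $\Gamma$ is the energy barrier. We show that the leapfrog integrator breaks this law. If the step size is redrawn at each leapfrog step and the number of steps is geometric, the relaxation time is *polynomial* in $1/\varepsilon$, however small the steps are. Under the tail conditions of Durmus, Moulines and Saksman, this holds for every Morse potential when each coordinate has its own step size, and for generic potentials with a common step size. For the usual algorithm, with $T$ steps of size $h$, and analytic $U$, we find the exact exponential rate for all $h$ and $T$. For every multimodal Morse potential and small $h$, this rate falls below $\Gamma$ once the integration time passes a threshold of order $\log(1/h)$.

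## 1 Introduction

Hamiltonian Monte Carlo [5, 15] samples a density on $\mathbb R^d$ by integrating Hamilton's equations numerically and correcting the error with a Metropolis test. It is widely held to be no better than other local samplers at moving between modes, because the Hamiltonian flow conserves energy. The algorithm, however, does not use that flow. We show here that the difference changes its speed by an exponential factor.

Let $U:\mathbb R^d\to\mathbb R$ be smooth, with $\min U=U(x_\star)=0$, and let
$$\pi_\varepsilon(dq)\propto e^{-U(q)/\varepsilon}dq,\qquad H(q,p)=U(q)+|p|^2/2 .$$
The parameter $\varepsilon$ is a temperature, or the inverse of a sample size. Denote by $(\varphi_t)$ the flow of $\dot q=p$, $\dot p=-\nabla U(q)$. For a diagonal matrix $\eta\ge0$, the leapfrog map $\Phi_\eta(q,p)=(q_1,p_1)$ is given by
$$p'=p-\tfrac12\eta\nabla U(q),\qquad q_1=q+\eta p',\qquad p_1=p'-\tfrac12\eta\nabla U(q_1).$$
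A scalar $h$ is identified with $hI$. Diagonal matrices correspond to the coordinatewise step sizes of [15]. The map $\Phi_\eta$ preserves volume, and $S\Phi_\eta S=\Phi_\eta^{-1}$, where $S(q,p)=(q,-p)$.

An iteration of HMC from $q$ draws $p\sim N(0,\varepsilon I)$ and, independently, a sequence $(\eta_1,\dots,\eta_T)$. Set
$$\Psi=\Phi_{\eta_T}\circ\dots\circ\Phi_{\eta_1},\qquad Q=\operatorname{proj}\circ\Psi,\qquad \mathcal H=\max(H,H\circ\Psi),$$
where $\operatorname{proj}(q,p)=q$. The point $Q(q,p)$ is accepted with probability $e^{(H-\mathcal H)(q,p)/\varepsilon}$. For $T$ steps of size $h$, this is the kernel of [7] for the potential $U/\varepsilon$ and the step size $h\sqrt\varepsilon$, which is the scale imposed by the stability of the integrator.

The law of $(\eta_1,\dots,\eta_T)$ will always be invariant under reversal. The change of variables $w\mapsto S\Psi(w)$ then shows that the kernel $P$ is $\pi_\varepsilon$-reversible, with Dirichlet form
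$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac1{2Z_\varepsilon}\,\mathbb E\int\{f(Q(q,p))-f(q)\}^2e^{-\mathcal H(q,p)/\varepsilon}\,dq\,dp,\tag{1}$$
where $Z_\varepsilon=\int e^{-H/\varepsilon}$. Its relaxation time is $t_{\rm rel}=(1-\|P\|_{L^2_0(\pi_\varepsilon)})^{-1}$.

Livingstone et al. [12] and Durmus, Moulines and Saksman [7] established geometric ergodicity of HMC; see also [6]. For a class of subquadratic potentials, with any number of modes, [7] obtains it for all $h$ and $T$, but without a rate. The expected rate is given by the Arrhenius law. Let $\Lambda_0(x,y)$ be the infimum of $\max_\gamma U$ over continuous paths $\gamma$ from $x$ to $y$, and put
$$\Gamma=\sup_x\{\Lambda_0(x,x_\star)-U(x)\}.\tag{2}$$
Then $\varepsilon\log t_{\rm rel}\to\Gamma$ for the Langevin diffusion [10], and sharper asymptotics of the same type hold for the ball walk [2]. For HMC with the exact flow, a trajectory from $x$ can leave its component of $\{U<E\}$ only if its energy is at least $E$. Testing the Dirichlet form on the indicator of this component gives
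$$\liminf_{\varepsilon\to0}\varepsilon\log t_{\rm rel}\ge\Gamma\qquad\text{(exact flow, any law of the integration time).}\tag{3}$$
Mangoubi, Pillai and Smith [14] computed the exponent of exact HMC for a mixture of two Gaussians. They found the same value as for the random walk, and expected similar conclusions for practical implementations.

We prove that (3) fails for the leapfrog integrator, in two ways. First, with independent random step sizes along the trajectory, the barrier disappears from the exponent altogether. Second, with a fixed step size the barrier is replaced by an explicit discrete minimax, which is strictly smaller than $\Gamma$ for small steps and suitably long trajectories. In both cases $\pi_\varepsilon$ is exactly invariant.

Our starting point is the key estimate of [7]: a leapfrog trajectory that falls inward from the tails loses energy. By reversibility, a climbing trajectory gains energy. We show that a similar effect is present in every well. A trajectory can therefore gain energy on the way up to a saddle and lose it on the way down, and the Metropolis test sees only the endpoints.

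Several ingredients are known. Variable step sizes can destabilize the leapfrog scheme [16]. Heating and then cooling a trajectory on purpose is the idea of Neal's tempered trajectories [15]. Randomized integrators appear in [3], and step sizes drawn once per iteration are studied in [8]. To our knowledge, it has not been shown that the integration error alone lowers or removes the barrier of a Metropolis-adjusted sampler.

Sections 2 and 3 state the results for random and for fixed step sizes. Section 4 contains two general results on iterated maps. The remaining proofs are in Section 5.

### Notations

The constants $c,C>0$ may change between occurrences. We write $a\lesssim b$ if $a\le\varepsilon^{-C}b$ for all small $\varepsilon$, with $C$ independent of $\varepsilon$ and of the test function. The Lebesgue mean of $f$ on a set $\mathsf N$ is $f_{\mathsf N}$. The Hamiltonian vector field of $K$ is $X_K$, and $\dot K=X_HK$. We set
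$$G(q,p)=\tfrac1{24}\{2D^2U(q)[p,p]-|\nabla U(q)|^2\},\qquad \tilde H_h=H+h^2G .$$

## 2 Polynomial relaxation of HMC with random step sizes

The first assumption below is the tail condition of [7].

**A1.** $U\in C^\infty(\mathbb R^d)$, and there are $m\in(1,2)$ and $A>0$ such that

1. $\|D^kU(q)\|\le A(1+|q|)^{m-k}$ for $k=2,3$ and all $q$;
2. for large $|q|$, $\langle\nabla U(q),q\rangle\ge|q|^m/A$ and $D^2U(q)[\nabla U(q),\nabla U(q)]\ge|q|^{3m-4}/A$.

**A2.** All critical points of $U$ are nondegenerate.

Assumption A1 places no restriction on the shape of $U$ on a compact set. It implies $1\lesssim Z_\varepsilon\lesssim1$, and the same for $\int e^{-U/\varepsilon}$.

A scalar step size conserves angular momentum when $U$ has a rotational symmetry. For scalar steps we therefore use a further condition. Define
$$K_t(q,p)=\tfrac12U(q)+\tfrac12\big|p-\tfrac t2\nabla U(q)\big|^2+\tfrac12U\big(q+tp-\tfrac{t^2}2\nabla U(q)\big),\qquad K^{(j)}=\partial_t^jK_t|_{t=0}.$$

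**A3.**

1. At each local minimum, the eigenvalues of $D^2U$ are distinct.
2. If $p\ne0$, the gradients $\nabla K^{(j)}(q,p)$, $j\ge0$, span $\mathbb R^{2d}$.

**Theorem 1.** *Assume A1 and A2, and let $h>0$. Let $T$ be geometric on $\{1,2,\dots\}$, with any parameter in $(0,1)$. Let $\eta_1,\eta_2,\dots$ be i.i.d. and independent of $T$. Suppose that either*

*(a) the diagonal entries of $\eta_1$ are independent and uniform on $(0,h)$; or*

*(b) $\eta_1$ is a scalar, uniform on $(0,h)$, and A3 holds.*

*Then there is $C<\infty$ such that, for all small $\varepsilon$,*
$$t_{\rm rel}\le\varepsilon^{-C}.$$
*If $U$ has at least two local minima, then also $t_{\rm rel}\ge\varepsilon^{-1/C}$.*

*Proof.* See Section 5.1.1.

**Proposition 2.** *Assume A1. For Lebesgue-almost every polynomial $R$ of degree at most $4d+3$, the potential $U(q)+e^{-|q|^2}R(q)$ satisfies A1, A2 and A3.*

*Proof.* See Section 5.1.2.

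The expected cost of an iteration does not depend on $\varepsilon$, and the algorithm uses no information about the modes. In case (b), as $h\to0$ with $h\,\mathbb E[T]$ fixed, the proposal converges to the exact flow run for an exponential time. This is the randomized HMC of [4], which obeys (3). So a discretization of any fixed accuracy is exponentially faster than the process it approximates.

In fixed dimension, polynomial rates can also be obtained by tempering or by global proposals. Theorem 1 shows that the numerical error already suffices. It is not a claim of practical efficiency: $C$ is not explicit, and we expect it to be large when $h$ is small or $d$ is large.

## 3 Relaxation of HMC with a fixed step size

We now take $\Psi=\Phi_h^T$, with $h$ and $T$ deterministic. We call $(x,p)$ a *move* from $x$ to $Q(x,p)$, of *height* $\mathcal H(x,p)$. The reversed move $S\Psi(x,p)$ has the same height. Let $\Lambda(x,y)$ be the infimum of the largest height, over nonempty finite chains of moves from $x$ to $y$. Put
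$$\Gamma_{h,T}=\sup_x\{\Lambda(x,x_\star)-U(x)\}.$$
This is the analogue of the critical depth of Holley and Stroock [11] for finite chains.

**Theorem 3.** *Assume A1 and that $U$ is real-analytic. For all $h>0$ and $T\ge1$, $\Gamma_{h,T}$ is finite and*
$$\lim_{\varepsilon\to0}\varepsilon\log t_{\rm rel}=\Gamma_{h,T}.$$

*Proof.* See Section 5.2.1.

To compare $\Gamma_{h,T}$ with $\Gamma$, let $z$ be a nondegenerate critical point of index one. Let $-\omega^2$ be the negative eigenvalue of $D^2U(z)$, with $\omega>0$ and unit eigenvector $v$. The unstable manifold of $(z,0)$ for the flow is a curve. It has a parametrization $W:\mathbb R\to\mathbb R^{2d}$ such that
$$\varphi_t(W(r))=W(e^{\omega t}r),\qquad W(r)=(z,0)+r\mathbf e+O(r^2),\qquad\mathbf e=\Big(\frac v{2\omega},\frac v2\Big).$$
For $\theta\in(0,\infty]$, define
$$\kappa_\theta(r,s)=\min\{G(W(r)),G(W(-s))\}-\frac{rs}{2\theta},\qquad\kappa(\theta)=\sup_{r,s\ge0}\kappa_\theta(r,s).$$

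**Theorem 4.** *Assume A1 and A2. Assume also that $U$ is real-analytic and has at least two local minima. Put $\alpha=(2-m)/7$.*

*(a) There are $c,C_0,h_0>0$ such that, if $h\le h_0$ and $C_0\log(1/h)\le hT\le h^{-\alpha}$, then*
$$\Gamma_{h,T}\le\Gamma-ch^2 .$$

*(b) Suppose that a single local minimum $a$ attains the supremum in (2), and that a single critical point $z$ lies at the level $\Lambda_0(a,x_\star)$. Then $z$ has index one. If $h\to0$ and $h^2e^{\omega hT}\to\theta\in(0,\infty)$, then*
$$\Gamma_{h,T}=\Gamma-\kappa(\theta)h^2+o(h^2).$$
*There is $\theta_c\in(0,\infty)$ such that $\kappa(\theta)=0$ for $\theta\le\theta_c$ and $\kappa(\theta)>0$ for $\theta>\theta_c$.*

*Proof.* See Section 5.2.2.

Thus the gain of order $h^2$ begins at the integration time $\omega^{-1}\log(\theta_c/h^2)$. For an even double well on the line, $W$ passes over each minimum with $p^2=2\Gamma$, so $\kappa(\infty)\ge U''(x_\star)\Gamma/6$.

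The gain persists when only the number of steps is random.

**Corollary 5.** *Under the assumptions of Theorem 4(a), let $h$ be small enough, and let the law of $T$ charge every positive integer. Then $\limsup_{\varepsilon\to0}\varepsilon\log t_{\rm rel}\le\Gamma-ch^2$.*

*Proof.* A mixture $\sum_n\varpi_nP_n$ satisfies $1-\|\sum_n\varpi_nP_n\|\ge\varpi_T(1-\|P_T\|)$ on $L_0^2(\pi_\varepsilon)$. Choose $T$ as in Theorem 4(a) and apply Theorem 3. ∎

## 4 Accessibility for a class of iterative models

For volume-preserving systems on compact manifolds, forward accessibility follows from a rank condition [13]. The first result below is a substitute for this principle on $\mathbb R^n$. An almost conserved quantity replaces compactness.

Let $(F_t)_{t\in[0,h]}$ be a smooth family of volume-preserving diffeomorphisms of $\mathbb R^n$, with $F_0=\mathrm{Id}$. The vector fields $Y_t=(DF_t)^{-1}\partial_tF_t$ are divergence free. Put $Y^{(j)}=\partial_t^jY_t|_{t=0}$.

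**G1.** For every $N$ there is a smooth function $(t,w)\mapsto J_t(w)$ such that $J_0(w)\to\infty$ as $|w|\to\infty$, and $J_t\circ F_t-J_t=O(t^N)$ uniformly on compact sets.

**Proposition 6.** *Assume G1. Let $\mathsf B$ be a Borel set with $F_t^{-1}(\mathsf B)\subset\mathsf B$ for all $t\in[0,h]$. Then $Y^{(j)}\mathbf 1_{\mathsf B}=0$ in the sense of distributions, for all $j\ge0$.*

*Proof.* Let $f=\mathbf 1_{\mathsf B}$ and $f_t=f\circ F_t$, so that $f_t\le f$. Fix $N$, a compact set $\mathsf K$ and $E>\sup_{\mathsf K}J_0$. Take a smooth $\chi\ge0$ equal to $1$ on $(-\infty,E]$ and to $0$ on $[E+1,\infty)$. Put $\psi_t=\chi(J_t)\mathbf 1\{J_0<E+2\}$.

For small $t$, we have $\psi_t=1$ on $\mathsf K$. Moreover $\psi_t\circ F_t-\psi_t$ is uniformly $O(t^N)$ and is supported in a fixed compact set. Since $F_t$ preserves volume,
$$\int_{\mathsf K}|f-f_t|\le\int(f-f_t)\psi_t=\int f_t\,(\psi_t\circ F_t-\psi_t)=O(t^N).\tag{4}$$

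Let $\psi$ be a test function. The function $I(t)=\int f_t\psi=\int f\,(\psi\circ F_t^{-1})$ is smooth, and $I'(t)=-\int f_t\,Y_t\psi$. By (4), all derivatives of $I$ vanish at $0$. Using (4) again, $\int f\,Y_t\psi=O(t^N)$ for every $N$. Differentiating at $t=0$ gives $\int f\,Y^{(j)}\psi=0$. ∎

For the second result, let $\eta_1,\eta_2,\dots$ be i.i.d. with compact support $\mathsf E$ in a Euclidean space. Let $(\eta,w)\mapsto F_\eta(w)\in\mathbb R^n$ be smooth, with $F_\eta(0)=0$.

**G2.** For every $w$, the closure of the orbit of $w$ under the semigroup generated by $\{DF_\eta(0):\eta\in\mathsf E\}$ contains $0$.

**Proposition 7.** *Assume G2. There are $r,C>0$ with the following property. If $|w|\le r$ and $\delta\in(0,1/2)$, then with probability at least $\delta^C$ there is $k\le C\log(1/\delta)$ such that $|F_{\eta_k}\circ\dots\circ F_{\eta_1}(w)|\le\delta$.*

*Proof.* By compactness of the sphere, there are finitely many words in $\mathsf E$ such that every unit vector is sent into $B(0,1/4)$ by the linearization of one of them. Each word has a neighbourhood, of probability at least $c>0$, on which the same vectors are sent into $B(0,1/3)$. The nonlinear remainder is $O(|w|^2)$.

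Hence, for small $r$ and $|w|\le r$, the norm is halved in a bounded number of steps with probability at least $c$. Apply the Markov property $\lceil\log_2(1/\delta)\rceil$ times. ∎

## 5 Proofs

Assumption A1 is in force throughout. We begin with some facts on the energy error.

**Lemma 8.**

*(i) If $(q_1,p_1)=\Phi_\eta(q_0,p_0)$ and $g_i=\nabla U(q_i)$, then*
$$H(q_1,p_1)-H(q_0,p_0)=\tfrac18(|\eta g_1|^2-|\eta g_0|^2)+O\Big(|q_1-q_0|^3\sup_{[q_0,q_1]}\|D^3U\|\Big).$$

*(ii) For scalar $t$, $(D\Phi_t)^{-1}\partial_t\Phi_t=X_{K_t}$. Locally uniformly,*
$$K_t=H+3t^2G+O(t^3),\qquad H\circ\Phi_t=H-t^3\dot G+O(t^4).$$

*(iii) If $\nabla U(z)=0$, then $\tilde H_h(\Phi_h(w))-\tilde H_h(w)=O(h^4|w-(z,0)|^2)$ on compact sets.*

*Proof.* (i) Expanding $|p_1|^2-|p_0|^2$ around the half-step momentum gives the first term, plus
$$U(q_1)-U(q_0)-\tfrac12\langle g_0+g_1,q_1-q_0\rangle .$$
This is the error of the trapezoidal rule.

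(ii) The map $\Phi_t$ is the composition of the time-$t$ flows of $U/2$, $|p|^2/2$ and $U/2$. Its generator is the sum of these Hamiltonians, each pulled back by the preceding flows, and this sum is $K_t$. Taylor's formula gives the expansion of $K_t$. The last expansion follows by comparing powers of $t$ in $\partial_t(H\circ\Phi_t)=X_{K_t}(H\circ\Phi_t)$.

(iii) The difference is smooth in $(h,w)$, and is $O(h^4)$ by (ii). For every $h$ it vanishes at $(z,0)$ together with its gradient, because this point is fixed by $\Phi_h$ and critical for $\tilde H_h$. Apply Taylor's formula in $h$ and then in $w$. ∎

We also use the classical extension of (iii) to all orders [9, Chapter IX]. For every $N$ there is a polynomial $J_t=H+t^2G+\cdots$ in $t$ with $J_t\circ\Phi_t-J_t=O(t^N)$ locally uniformly. Its higher coefficients are linear combinations of iterated Poisson brackets of $U$ and $|p|^2/2$.

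So $(\Phi_t)$ satisfies G1. So does the family $(\Phi^i_t)$ with step size $t$ in coordinate $i$ and $0$ in the others. Indeed $\Phi^i_t$ is a one-dimensional leapfrog map, with the other coordinates as parameters.

**Lemma 9.** *On every nonconstant orbit of $(\varphi_t)_{t\in\mathbb R}$, the function $G$ takes a positive value. If $d=1$, $G$ is not constant on such an orbit. Only the smoothness of $U$ and the condition $U\to\infty$ are needed here.*

*Proof.* The orbit is bounded. Put $u(t)=U(q(t))$. Along the orbit,
$$24G=2u''+|\nabla U|^2 .$$
If $G\le0$ throughout, then $u$ is concave and bounded, hence constant. Then $\nabla U=0$ along the orbit, so $p$ is constant. Boundedness forces $p=0$, a contradiction.

If $d=1$, boundedness also gives $\inf_t|p(t)|=0$, and therefore $\inf G\le0$. ∎

The next lemma is the inward acceptance estimate of [7], in a form that is uniform in the parameters.

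**Lemma 10.** *There are $\delta,c,R_0>0$, depending only on $U$, with the following property. Let $\tau=hT$, and suppose that*
$$\|\eta-hI\|\le\delta h,\qquad|x|\ge R_0,\qquad\tau^2|x|^{m-2}\le\delta,\qquad|p|\le\delta h|x|^{m-1}.$$
*Then $H$ decreases strictly along $(q_k,p_k)=\Phi_\eta^k(x,p)$, $0\le k\le T$, and $|q_T|\le|x|-c\tau^2|x|^{m-1}$.*

*Proof.* Write $g_k=\nabla U(q_k)$ and $t_k=h^2(k+\frac12)$. We have
$$q_{k+1}-q_k=\eta p-\eta^2(\tfrac12g_0+g_1+\dots+g_k).$$
For small $\delta$, induction gives $|q_k-x|\le C\tau^2|x|^{m-1}\le C\delta|x|\le|x|/2$. On the ball $B(x,C\delta|x|)$,
$$\nabla U=g_0+O(\delta|x|^{m-1}),\qquad D^2U=D^2U(x)+O(\delta|x|^{m-2}).$$
Hence $q_{k+1}-q_k=-t_k\{g_0+O(\delta|x|^{m-1})\}$. By Lemma 8(i), the energy increment at step $k$ is
$$-\tfrac14h^2t_k\{D^2U(x)[g_0,g_0]+O(\delta|x|^{3m-4})\}+O(t_k^3|x|^{4m-6}).$$
Since $t_k^2|x|^{m-2}\le\delta h^2$, this is negative for small $\delta$ by A1.

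Finally, $q_T=x-\frac12\tau^2\{g_0+O(\delta|x|^{m-1})\}$. Thus $|q_T|^2\le|x|^2-(A^{-1}-C\delta)\tau^2|x|^m$. ∎

We deduce a functional inequality by the Lyapunov method of [1].

**Lemma 11.** *Fix $h$ and $T$. There are $R$ and $C$ such that, for small $\varepsilon$ and uniformly in $\|\eta-hI\|\le\delta h$, the kernel with $\Psi=\Phi_\eta^T$ satisfies*
$$\pi_\varepsilon(f^2)\le C\mathcal E(f)+C\int_{|x|\le R}f^2\,d\pi_\varepsilon .\tag{5}$$
*The kernels of Theorem 1 also satisfy (5).*

*Proof.* Let $V(x)=e^{|x|}$. Since $D^2U$ is bounded, $Q$ is Lipschitz, with a constant $L$. By Lemma 10, if $|x|\ge R$ with $R$ large, every momentum with $|p|\le1$ is accepted. For such $x$ and small $\varepsilon$,
$$\frac{PV(x)}{V(x)}\le\mathbb P(|p|>1)+e^{|Q(x,0)|-|x|}\,\mathbb E\,e^{L|p|}\le\frac12 .$$
For $|x|\le R$ the ratio is bounded.

Reversibility and the inequality $2f(x)f(y)\le f(x)^2V(y)/V(x)+f(y)^2V(x)/V(y)$ give $\langle f,Pf\rangle\le\pi_\varepsilon(f^2PV/V)$. This proves (5). For the last claim, restrict the expectation in (1) to the event $\{T=1,\ \|\eta_1-hI\|\le\delta h\}$. ∎

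**Lemma 12.** *Let $\mathsf N$ be bounded, of positive measure. Suppose that, for all $f\in L^2(\pi_\varepsilon)$,*
$$\pi_\varepsilon((f-f_{\mathsf N})^2)\le M\mathcal E(f),\qquad(f^2)_{\mathsf N}\le M\langle f,(I+P)f\rangle .$$
*Then $t_{\rm rel}\le4M$.*

*Proof.* The first inequality bounds the spectrum of $P$ on $L^2_0$ from above by $1-1/M$. Apply it to $|f|$, and note that $\mathcal E(|f|)\le\langle f,(I+P)f\rangle$. With the second inequality this gives $\pi_\varepsilon(f^2)\le4M\langle f,(I+P)f\rangle$, which bounds the spectrum from below. ∎

**Lemma 13.** *For every $x$ and $\delta>0$, there is a path in $\{U<U(x)+\delta\}$ from $x$ to a local minimum $a$ with $U(a)\le U(x)$.*

*Proof.* Minimize $U$ over the component of this bounded open set that contains $x$. ∎

### 5.1 Proofs of Section 2

#### 5.1.1 Proof of Theorem 1

Let $\mathsf E$ be the support of $\eta_1$, and put $\Psi_k=\Phi_{\eta_k}\circ\dots\circ\Phi_{\eta_1}$. By A1 and A2, there are finitely many local minima.

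**Step 1: G2 holds at $(a,0)$ for every local minimum $a$.** The linearized maps are the leapfrog maps of the potential $\langle Mq,q\rangle/2$, where $M=D^2U(a)$. In this step, $H$ and $G$ refer to this quadratic potential. Let $\mathsf F$ be the closure of an orbit, and let $w_0$ minimize $H$ on $\mathsf F$. We show that $w_0=0$.

In case (b), $\mathsf F$ is mapped into itself by $\Phi_t$ for $t\in[0,h]$. It is therefore also mapped into itself by $\varphi_s=\lim_n\Phi_{s/n}^n$ for $s\ge0$. Every point $\varphi_s(w_0)$ is then a minimizer, so Lemma 8(ii) gives $\dot G\le0$ along this half-orbit.

Here $\dot G=-\frac18\frac d{ds}|Mq(s)|^2$. In an eigenbasis of $M$,
$$|Mq(s)|^2=\sum_j\lambda_j^2\rho_j^2\cos^2(\sqrt{\lambda_j}\,s+\beta_j).$$
This function is nondecreasing on $[0,\infty)$ and almost periodic, hence constant. The $\lambda_j$ are distinct, so all the amplitudes $\rho_j$ vanish and $w_0=0$.

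In case (a), apply the same argument to $\Phi^i_t$. The corresponding flow is a single oscillator, of frequency $\sqrt{M_{ii}}$. We obtain $(Mq)_i=p_i=0$ at $w_0$ for every $i$, and again $w_0=0$.

Let $\mathsf N_a$ be the open ball around $(a,0)$ given by Proposition 7.

**Step 2: almost every state can be steered into $\mathsf N_{x_\star}$.** Let $\mathsf B$ be the set of states that some finite word in $\mathsf E$ maps into $\mathsf N_{x_\star}$. This set is open and nonempty, and $\Phi_\eta^{-1}(\mathsf B)\subset\mathsf B$ for $\eta\in\mathsf E$. Put $f=\mathbf 1_{\mathsf B}$. If smooth vector fields that annihilate $f$ span the tangent space at a point, then $f$ is a.e. constant near that point.

In case (b), Proposition 6 and Lemma 8(ii) give $X_{K^{(j)}}f=0$ for all $j$. By A3, $f$ is locally a.e. constant on $\{p\ne0\}$. This set is connected if $d\ge2$. If $d=1$, we are in case (a).

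In case (a), let $G_i=\{2p_i^2\partial_i^2U-(\partial_iU)^2\}/24$. Let $Y_i$ and $Y_i'$ be the Hamiltonian vector fields of $H$ and $G_i$ in the variables $(q_i,p_i)$ alone. Proposition 6, applied to $(\Phi_t^i)$, gives $Y_if=Y_i'f=0$. The flow $\varphi^i_s$ of $Y_i$ thus preserves $f$ a.e., so the pullbacks $(\varphi_s^i)^*Y_i'$ also annihilate $f$. All these fields are tangent to the $(q_i,p_i)$-planes.

Let $\Omega=\{w:(\partial_iU(q),p_i)\ne0\text{ for all }i\}$, and take $w\in\Omega$. By Lemma 9 in dimension one, $Y_iG_i\ne0$ at some point $\varphi_s^i(w)$. The fields $Y_i$ and $Y_i'$ are independent there. Hence $Y_i$ and $(\varphi^i_s)^*Y_i'$ span the $i$th plane at $w$. This holds for every $i$, so $f$ is locally a.e. constant on $\Omega$.

The open set $\Omega$ has full measure and is connected. Indeed it contains the $2^d$ sets on which all the $p_i$ have fixed nonzero signs, and neighbouring ones are joined through points with $p_i=0$ and $\partial_iU\neq0$.

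In both cases, $\mathsf B$ has full measure.

**Step 3: trajectories between the bottoms of two wells.** Let $\mathsf B_a$ be the closed ball of radius $\sqrt\varepsilon$ around $(a,0)$. We claim that, for $a\ne x_\star$, there is $1\le n\le C\log(1/\varepsilon)$ such that
$$\int_{\mathsf B_a}\mathbb P(\Psi_n(w)\in\mathsf B_{x_\star})\,dw\gtrsim1 .\tag{6}$$
The map $\Psi_j^{-1}$ has the same law as $S\Psi_jS$. By independence and preservation of volume, for $n=j+k$ the left side of (6) equals
$$\int\mathbb P(\Psi_j(Sw)\in\mathsf B_a)\,\mathbb P(\Psi_k(w)\in\mathsf B_{x_\star})\,dw .\tag{7}$$

By Step 2, there is a ball $\mathsf O\subset\mathsf N_a$ that a fixed word, and all words near it, map into $\mathsf N_{x_\star}$. This ball does not depend on $\varepsilon$, and $S\mathsf O\subset\mathsf N_a$. By Proposition 7, for $w\in\mathsf O$ each factor in (7), summed over its index up to $C\log(1/\varepsilon)$, is $\gtrsim1$. So (7) is $\gtrsim 1$ for some pair $(j,k)$. This proves (6).

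**Step 4: local moves.** Restrict (1) to the event that $T=1$ and all entries of $\eta_1$ lie in $[\sqrt\varepsilon,2\sqrt\varepsilon]$. Its probability is $\gtrsim1$. Let $x$ range over a fixed compact set, and let $|y-x|\le2\sqrt d\,\varepsilon$. The momentum that sends $x$ to $y$ is
$$p=\eta_1^{-1}(y-x)+\tfrac12\eta_1\nabla U(x)=O(\sqrt\varepsilon).$$
The final momentum is also $O(\sqrt\varepsilon)$, so $\mathcal H(x,p)\le U(x)+C\varepsilon$. Changing variables from $p$ to $y$ and integrating over such pairs, we get
$$\iint\{f(x)\pm f(y)\}^2e^{-U(x)/\varepsilon}\,dx\,dy\lesssim\langle f,(I\pm P)f\rangle .\tag{8}$$

Tile $\mathbb R^d$ by closed cubes of side $\varepsilon$. Suppose that a path in $\{U\le u\}$ joins two cubes $\square$ and $\square'$, where $u$ stays in a fixed bounded range. The cubes are then joined by a chain of at most $C\varepsilon^{-d}$ adjacent cubes on which $U\le u+C\varepsilon$. By (8) and the Cauchy–Schwarz inequality,
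$$\int_\square(f-f_{\square'})^2\lesssim e^{u/\varepsilon}\mathcal E(f).\tag{9}$$
Let $f_a$ be the mean of $f$ on a cube containing $a$. Since $U\le U(a)+C\varepsilon$ on $B(a,\sqrt\varepsilon)$, (9) gives
$$\int_{B(a,\sqrt\varepsilon)}(f-f_a)^2\lesssim e^{U(a)/\varepsilon}\mathcal E(f).\tag{10}$$

**Step 5: the upper bound.** Integrate the inequality
$$(f_a-f_{x_\star})^2\le3(f_a-f(q))^2+3(f(q)-f(Q))^2+3(f(Q)-f_{x_\star})^2$$
over the trajectories counted in (6). The first and third terms are controlled by (10), since $\Psi_n$ preserves volume. The second is controlled by (1), because $\mathbb P(T=n)\gtrsim1$ and $\mathcal H\le U(a)+C\varepsilon$ on these trajectories. Therefore
$$(f_a-f_{x_\star})^2\lesssim e^{U(a)/\varepsilon}\mathcal E(f).$$

Take $R$ from Lemma 11, a point $x$ with $|x|\le R$, and a cube $\square$ containing it. Use Lemma 13 with $\delta=\varepsilon$, then (9) and the last display. This gives $\int_\square(f-f_{x_\star})^2\lesssim e^{U(x)/\varepsilon}\mathcal E(f)$. Sum over the cubes and apply (5) to $f-f_{x_\star}$:
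$$\pi_\varepsilon((f-f_{x_\star})^2)\lesssim\mathcal E(f).$$
This is the first hypothesis of Lemma 12, with $\mathsf N$ the cube of $x_\star$. The second follows from (8) with the plus sign, since $\iint_{\mathsf N^2}\{f(x)+f(y)\}^2\ge2|\mathsf N|\int_{\mathsf N}f^2$. Hence $t_{\rm rel}\lesssim1$.

**Step 6: the lower bound.** Let $\mathsf A$ be a small fixed ball around a local minimum $a\ne x_\star$. In stationarity and given $q\in\mathsf A$, the state $(q,p)$ is within $\varepsilon^{1/4}$ of $(a,0)$, except with probability $O(e^{-c/\sqrt\varepsilon})$.

The maps $\Phi_\eta$ fix $(a,0)$ and are uniformly Lipschitz. Leaving $\mathsf A$ from such a state therefore requires $T\ge c\log(1/\varepsilon)$, which has probability at most $\varepsilon^{c'}$. Thus $\mathcal E(\mathbf 1_{\mathsf A})\le2\varepsilon^{c'}\pi_\varepsilon(\mathsf A)$. Since $\pi_\varepsilon(\mathsf A^c)$ is bounded below, the lower bound follows. ∎

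#### 5.1.2 Proof of Proposition 2

The perturbation clearly preserves A1. Write $U$ for the perturbed potential. For each $q$, the map from $R$ to the jet $(D^jU(q))_{j\le4d+3}$ is an affine isomorphism, depending smoothly on $q$. We may therefore use $q$ and the jet as coordinates for $(q,R)$.

Consider the condition that $\nabla U(q)=0$ and that $D^2U(q)$ has a zero or multiple eigenvalue. It defines an algebraic set of codimension at least $d+1$. Its projection on the $R$-space is null, which gives A2 and the first part of A3.

If the second part fails at $(q,p)$, there is a unit vector $\xi=(\xi_1,\xi_2)$ with
$$dK^{(j)}(q,p)\xi=0,\qquad3\le j\le4d+2 .\tag{11}$$
For $j\ge3$, $K^{(j)}$ equals $\frac12D^jU(q)[p^{\otimes j}]$ plus a polynomial in $p$ and lower derivatives of $U$. If $\xi_1\ne0$, the highest derivative enters (11) through $\frac12D^{j+1}U[p^{\otimes j},\xi_1]$. If $\xi_1=0$, it enters through $\frac j2D^jU[p^{\otimes(j-1)},\xi_2]$. Both are nonzero linear forms in the jet.

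On each of these two strata, (11) is thus a triangular system of $4d$ independent equations. The variables $(q,p,\xi)$ have at most $4d-1$ dimensions. The solutions form manifolds of dimension less than that of the $R$-space, and their projections are null. ∎

### 5.2 Proofs of Section 3

#### 5.2.1 Proof of Theorem 3

Define
$$\ell(x)=\min_p\mathcal H(x,p),\qquad\mathcal D_E(f)=\int_{\{\mathcal H<E\}}\{f(Q(x,p))-f(x)\}^2dx\,dp .$$
By (1), $\mathcal D_E(f)\le2Z_\varepsilon e^{E/\varepsilon}\mathcal E(f)$.

**Lemma 14.** *Let $U$ be real-analytic.*

*(i) The function $\Lambda(\cdot,x_\star)$ is finite and continuous. For every path $\gamma$ from $x$ to $y$, $\Lambda(x,y)\le\sup_\gamma\ell$.*

*(ii) If $\Lambda(x,y)<E$, there are bounded open neighbourhoods $\mathsf N$ of $x$ and $\mathsf N'$ of $y$, and a constant $C$, such that for all $f$,*
$$\iint_{\mathsf N\times\mathsf N'}\{f(u)-f(u')\}^2\,du\,du'\le C\mathcal D_E(f).$$

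*Proof.* Since $\nabla U$ is sublinear, $Q(x,p)=hTp+o(|p|)$ for fixed $x$. As in [7], a homotopy to $p\mapsto hTp$ and the Brouwer degree show that $Q(x,\cdot)$ is onto. In particular $\Lambda$ is finite.

By Sard's theorem, the analytic function $\det\partial_pQ(x,\cdot)$ is not identically zero. It is therefore nonzero on a dense set of momenta, which we call regular.

Suppose that $\ell(x)<E$, and choose a regular $p$ with $\mathcal H(x,p)<E$. The inverse function theorem gives the following fact.

> $(*)$ The map $(u,p')\mapsto(u,Q(u,p'))$ is a diffeomorphism, with bounded Jacobian, from a neighbourhood of $(x,p)$ in $\{\mathcal H<E\}$ onto a product of neighbourhoods of $x$ and $Q(x,p)$.

(i) By $(*)$, we have $\Lambda(u,u')<E$ for all $u,u'$ near $x$. Covering a path by such neighbourhoods gives the bound by $\sup_\gamma\ell$. Since $\ell\le\Lambda(\cdot,x_\star)$, we also get upper semicontinuity.

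Conversely, let $x_n\to x$ with $\Lambda(x_n,x_\star)<E$. Moves of height below $E$ have bounded momenta, so $\ell(x)\le E$. For any $E'>E$, we then have $\Lambda(x,x_n)<E'$ for large $n$. Hence $\Lambda(x,x_\star)\le E$.

(ii) Write $x\approx y$ when the conclusion holds. This relation is symmetric and open. It is transitive, by intersecting the middle neighbourhoods and using the triangle inequality. By $(*)$, it holds between the endpoints of any regular move of height below $E$. In particular $y\approx y$ whenever $\ell(y)<E$.

Now let $(x,p)$ be any move from $x$ to $y$ of height below $E$. Then $\ell(y)<E$, by reversal. For a regular $p'$ near $p$, we get $x\approx Q(x,p')\approx y$. Transitivity concludes the proof. ∎

*Upper bound.* Take $R$ from Lemma 11 and fix $\delta>0$. Let $\Gamma'$ be the maximum of $\Lambda(x,x_\star)-U(x)$ over $|x|\le R$. Apply Lemma 14(ii) to $x$ and $x_\star$, with $E=U(x)+\Gamma'+\delta$, and shrink $\mathsf N$ so that $U\ge U(x)-\delta$ on it.

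Finitely many such sets $\mathsf N_i$ cover the ball. Let $\mathsf N_i'$ be the corresponding neighbourhoods of $x_\star$. For any fixed ball $\mathsf N\subset\bigcap_i\mathsf N_i'$, Jensen's inequality gives
$$\int_{\mathsf N_i}(f-f_{\mathsf N})^2d\pi_\varepsilon\lesssim e^{(\Gamma'+2\delta)/\varepsilon}\mathcal E(f).$$
By (5), the same bound holds for $\pi_\varepsilon((f-f_{\mathsf N})^2)$.

We choose $\mathsf N$ as follows. The analytic function $H\circ\Psi-H$ is not identically zero, by Lemma 10. It changes sign under $S\Psi$, which fixes $(x_\star,0)$. So it is positive at points arbitrarily close to $(x_\star,0)$. Choose a product of balls $\mathsf N\times\mathsf N''$ near such a point, on which $H<\delta$ and $H\circ\Psi-H\ge c>0$.

The rejected proposals from this set give $(f^2)_{\mathsf N}\lesssim e^{\delta/\varepsilon}\langle f,(I+P)f\rangle$. Lemma 12 now yields, as $\delta$ is arbitrary,
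$$\limsup_{\varepsilon\to0}\varepsilon\log t_{\rm rel}\le\Gamma'\le\Gamma_{h,T}.$$

*Lower bound.* Let $0<E<\Lambda(x,x_\star)$, and put $\mathsf A=\{\Lambda(\cdot,x_\star)\ge E\}$. By continuity, $\mathsf A$ is a neighbourhood of $x$. Its complement is a neighbourhood of $x_\star$, because $\Lambda(x_\star,x_\star)=0$. Thus
$$\pi_\varepsilon(\mathsf A)\pi_\varepsilon(\mathsf A^c)\ge e^{-(U(x)+o(1))/\varepsilon}.$$
Every move between $\mathsf A$ and $\mathsf A^c$ has height at least $E$, so
$$\mathcal E(\mathbf 1_{\mathsf A})\le Z_\varepsilon^{-1}e^{-E(1/\varepsilon-1)}\int e^{-H}.$$
Hence $\liminf\varepsilon\log t_{\rm rel}\ge E-U(x)$. Taking suprema, and using $t_{\rm rel}\ge1$, gives $\liminf\varepsilon\log t_{\rm rel}\ge\Gamma_{h,T}$. In particular $\Gamma_{h,T}=\Gamma'<\infty$. ∎

#### 5.2.2 Proof of Theorem 4

We first show that motion inside a well requires little extra energy.

**Lemma 15.** *Let $\sigma=\sup_x\{\ell(x)-U(x)\}$. If $h$ is small and $hT\le h^{-\alpha}$, then $\sigma\le Ch$. Moreover,*
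$$\Gamma_{h,T}\le\max\Big(\sigma,\ \max_a\{\Lambda(a,x_\star)-U(a)\}\Big),\tag{12}$$
*where $a$ ranges over the local minima.*

*Proof.* Put $\tau=hT$ and $\rho=C(1+\tau)^{2/(2-m)}$. For $|x|\ge\rho$, Lemma 10 with $p=0$ gives $\ell(x)=U(x)$.

For $|x|\le\rho$, follow the trajectory from $(x,0)$. As long as $H\le U(x)+1$, the position, momentum and gradient are $O(\rho)$. By Lemma 8(i), each step then changes $H$ by $O(h^3\rho^3)$. The total change is at most
$$Ch^2\tau\rho^3\le Ch^2(1+\tau)^{7/(2-m)}\le Ch .$$
This closes the induction and bounds $\sigma$.

By Lemmas 13 and 14(i), for each $x$ and $\delta>0$ there is a local minimum $a$ with $U(a)\le U(x)$ and $\Lambda(x,a)\le U(x)+\sigma+\delta$. This gives (12). ∎

Now fix a critical point $z$ of index one, and translate it to the origin. Let $\mu>1$ solve $\mu+\mu^{-1}=2+h^2\omega^2$. Then $\mu\ge1+\omega h$ and $\log\mu=\omega h+O(h^3)$. Put $u(q,p)=\langle\omega q+p,v\rangle$.

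**Lemma 16.** *Let $h\to0$ and $w=w_h\to0$. Let $k=k_h\ge0$ be such that $|w|\mu^k$ is bounded and $u(w)\mu^k\to r$. Then*
$$\Phi_h^k(w)\to W(r),\qquad\tilde H_h(\Phi_h^k(w))=\tilde H_h(w)+O(h^3).$$

*Proof.* Let $L=D\Phi_h(0)$. In an eigenbasis of $D^2U(z)$, it splits into $2\times2$ blocks. One block has the eigenvalues $\mu^{\pm1}$. The block of an eigenvalue $\lambda>0$ preserves $p^2+\lambda(1-h^2\lambda/4)q^2$. Hence, uniformly in $j\ge0$,
$$L^jw=\mu^j\{u(w)\mathbf e+o(|w|)\}+O(|w|).$$
Also $\Phi_h(w)=Lw+O(h|w|^2)$. Variation of constants, induction and the bound $h/(\mu-1)\le1/\omega$ give $r_0>0$ such that
$$|\Phi_h^j(w)-L^jw|\le C|w|^2\mu^{2j}\qquad\text{whenever }|w|\mu^j\le r_0 .\tag{13}$$

The same estimate holds for the flow, with $e^{\omega s}$ in place of $\mu^j$. So if $|w'|\le Ce^{-\omega t}$, then $\int_0^t|\varphi_s(w')|\,ds$ is bounded independently of $t$. Gronwall's lemma for the variational equation then gives $\|D\varphi_t(w')\|\le C'e^{\omega t}$.

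Fix a large $t$, and put $n=\lfloor t/h\rfloor$. Along any subsequence with $k<n$, we have $r=0$, and $\Phi_h^k(w)\to0$ by (13). For $k\ge n$, (13) gives
$$\Phi_h^{k-n}(w)=W(re^{-\omega t})+O(e^{-2\omega t})+o(1).$$
The last $n$ steps converge to $\varphi_t$ locally uniformly. Therefore $\limsup|\Phi_h^k(w)-W(r)|\le Ce^{-\omega t}$. Letting $t\to\infty$ proves the first claim.

For the second, fix $t$ and sum Lemma 8(iii) along the trajectory. By (13), the steps with $|w|\mu^j\le r_0$ contribute a geometric sum of order $h^4/(\mu-1)=O(h^3)$. There are at most $n$ other steps, and they contribute $O(nh^4)=O(h^3)$. ∎

**Lemma 17.** *Let $r,s>0$. Suppose that $h\to0$, $hT\le h^{-\alpha}$ and $h^2e^{\omega hT}\to\theta\in(0,\infty]$. There are moves whose endpoints converge to $\operatorname{proj}W(-s)$ and $\operatorname{proj}W(r)$, and whose height is*
$$U(z)-h^2\kappa_\theta(r,s)+o(h^2).$$

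*Proof.* Put $k=\lfloor T/2+\log(r/s)/(2\log\mu)\rfloor$ and $\delta=r\mu^{-k}$. For small $h$, we have $0\le k\le T$. Since $\mu^T\sim e^{\omega hT}$,
$$\delta\mu^{T-k}\to s,\qquad\delta^2/h^2\to rs/\theta .$$
Consider the trajectory through $(0,\delta v)$, from $S\Phi_h^{T-k}(0,-\delta v)$ to $\Phi_h^k(0,\delta v)$. It has $T$ steps. By Lemma 16, its ends converge to $SW(-s)$ and $W(r)$, and at both ends
$$\tilde H_h=U(z)+\delta^2/2+o(h^2).$$
The result follows from $H=\tilde H_h-h^2G$ and $G\circ S=G$. ∎

We need to locate these endpoints. The curve $W$ has energy $U(z)$, so its position lies in $\{U<U(z)\}$ whenever its momentum is nonzero. If the momentum of a branch vanishes, that branch retraces its path afterwards. Consequently, at every point of nonzero momentum, each branch lies in the component of $\{U<U(z)\}$ that it enters on leaving $z$. The momentum is nonzero wherever $G>0$, and its zeros along an orbit are isolated.

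*Proof of (a).* Take $C_0>2/\omega$ for all critical points of index one, so that $\theta=\infty$ for each of them. By Lemma 9, applied to the two branches of $W$, each such point has $r,s>0$ with $\kappa_\infty(r,s)>0$. Let $c_0$ be the least of these finitely many values.

Let $a\ne x_\star$ be a local minimum, and put $E=\Lambda_0(a,x_\star)$. Then $E>U(a)$, and $a$ and $x_\star$ lie in the same component of $\{U\le E\}$. Apart from isolated points, this set is the union of the closures of the finitely many components of $\{U<E\}$. By the Morse lemma, two such closures can meet only at a critical point of index one. So $a$ and $x_\star$ are joined by a finite chain of components, in which consecutive ones lie on the two sides of such a point.

Consider any sequence $(h,T)$ in the stated range, with $h\to0$. By Lemma 17, each of these saddles is crossed by a move of height at most $E-c_0h^2+o(h^2)$. Inside each component, the relevant endpoints and minima are joined by paths in a fixed compact subset. On these paths $\ell\le E-c+\sigma$, for a fixed $c>0$. Lemmas 14(i) and 15 give
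$$\Lambda(a,x_\star)\le\Lambda_0(a,x_\star)-c_0h^2+o(h^2).$$
Since $\Gamma>0$ and $\sigma\to0$, (12) proves (a) with $c=c_0/2$.

*Proof of (b).* Put $E=\Lambda_0(a,x_\star)$. The chain above shows that $z$ has index one, and that it separates the component $\mathsf A$ of $\{U<E\}$ containing $a$ from the component containing $x_\star$.

The other local minima contribute at most $\Gamma-c$ to (12). It is therefore enough to prove that
$$\Lambda(a,x_\star)=E-\kappa(\theta)h^2+o(h^2).$$
The upper bound follows as in (a), because the pairs $(r,s)$ with nonzero momenta at both ends are dense.

Suppose that, along a subsequence, $\Lambda(a,x_\star)<E-\kappa'h^2$ for some $\kappa'>\kappa(\theta)\ge0$. Then some move of height below $E-\kappa'h^2$ goes from $\mathsf A$ to another component of $\{U<E\}$. By Lemma 8(iii) and induction, its trajectory stays in a compact set, and $\tilde H_h$ varies along it by $O(Th^4)=o(h^2)$. Hence $H\le E+Ch^2$ at every step. The steps have length $O(h)$, so $U\le E+Ch^2$ on the polygonal line through the positions.

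Orient $v$ away from $\mathsf A$. By the Morse lemma and Tietze's theorem, there is a continuous function that equals $\langle q,v\rangle$ near $z=0$, is negative on $\bar{\mathsf A}\setminus\{0\}$, and is positive on $\{U\le E\}\setminus\bar{\mathsf A}$. It vanishes at a point $y$ of some segment $[q_k,q_{k+1}]$.

By compactness, $y\to0$. Hence $\langle y,v\rangle=0$ for small $h$, and $U(y)\ge E+c|y|^2$. It follows in turn that $y$, $q_k$ and $p_k$ are $O(h)$.

Put $w=(q_k,p_k)$ and $\delta=\langle p_k,v\rangle$. Since $|q_k-y|\le Ch|w|$,
$$\tilde H_h(w)\ge E+\delta^2/2-O(h^3),\qquad u(w)=\delta+O(h|w|),\qquad u(Sw)=-\delta+O(h|w|).$$
The ends of the trajectory are $\Phi_h^{T-k}(w)$ and $S\Phi_h^k(Sw)$. At both of them, the bound on the height gives
$$G\ge\kappa'+\frac{\delta^2}{2h^2}-o(1).\tag{14}$$

Since $G(0)=0$, Lemma 16 and (14) show that $|w|\mu^k$ and $|w|\mu^{T-k}$ are bounded away from zero. Their product is $O(h^2\mu^T)=O(1)$, so both are bounded. Along a further subsequence, $\delta\mu^{T-k}\to r$ and $\delta\mu^k\to s$, where $r$ and $s$ have the same sign. Then $\delta^2/h^2\to rs/\theta$. By Lemma 16 and (14),
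$$\min\{G(W(r)),G(W(-s))\}-\frac{rs}{2\theta}\ge\kappa' .$$
Replacing $(r,s)$ by $(-s,-r)$ if necessary, this contradicts $\kappa'>\kappa(\theta)$.

Finally, $G\circ W$ is bounded, and is positive somewhere on each branch by Lemma 9. Near the origin, $G(W(r))=-\omega^2r^2/32+O(r^3)$. Hence
$$\theta_c=\inf\left\{\frac{rs}{2\kappa_\infty(r,s)}:r,s>0,\ \kappa_\infty(r,s)>0\right\}$$
lies in $(0,\infty)$, and $\kappa(\theta)>0$ if and only if $\theta>\theta_c$. ∎

## References

[1] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[2] J.-F. Bony, F. Hérau and L. Michel. Tunnel effect for semiclassical random walks. *Anal. PDE* 8, 2015.

[3] N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

[4] N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 27, 2017.

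[5] S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195, 1987.

[6] A. Durmus, S. Gruffaz, M. Kailas, E. Saksman and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.

[7] A. Durmus, É. Moulines and E. Saksman. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166. Published as: Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo, *Ann. Statist.* 48, 2020.

[8] S. Grazzi, S. Livingstone and L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

[9] E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*, second edition. Springer, 2006.

[10] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

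[11] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.

[12] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* 25, 2019.

[13] C. Lobry. Controllability of nonlinear systems on compact manifolds. *SIAM J. Control* 12, 1974.

[14] O. Mangoubi, N. S. Pillai and A. Smith. Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.

[15] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

[16] R. D. Skeel. Variable step size destabilizes the Störmer/leapfrog/Verlet method. *BIT* 33, 1993.
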